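# Unavoidable Inequality in Network Formation with Expensive Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Johnson and D'Souza measure inequality in the network formation game of Fabrikant et al. by the ratio of the highest to the lowest cost among the $n$ agents. They show that for every constant edge price $\alpha\ge2$, some efficient Nash equilibria have a ratio tending to $1$ as $n\to\infty$. We find how far this extends when the price grows with $n$. Among prices $\alpha\ge2$ for which $\alpha/n$ has a limit, equality and efficiency can be approached together in exactly two cases: when $\alpha=o(n)$, and in the isolated window $n-2\le\alpha\le(1+o(1))n$. For $\alpha\ge(1+\varepsilon)n$, no equilibria approach equality. We determine the least ratio over all equilibria asymptotically in two regimes. For $\alpha=\gamma n$ with fixed $\gamma\ge1$, it is a sawtooth function of $\gamma$. For $\alpha/n\to\infty$, it is $1+\max\{1,\alpha/(n\log_2n)\}$. In the second regime we also determine the asymptotic trade-off between equality and efficiency, and find that the most equal equilibria are asymptotically the least efficient.

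## 1 Introduction

A game with many Nash equilibria can be judged by its worst equilibrium or by its best. For social cost, these two views give the Price of Anarchy and the Price of Stability. For inequality, Johnson and D'Souza [JD13] took the first view. Their *Nash Inequality Ratio* is the largest factor by which two agents' costs can differ in equilibrium. We take the second view and study the *Least Inequality Ratio* (LIR). A lower bound on the LIR describes inequality that no choice of equilibrium can remove.

We work in the Undirected Connections (UC) game of Fabrikant et al. [FLM+03]. Each of $n$ identical agents buys edges at price $\alpha$ and also pays the sum of its distances to the others. A main conclusion of [JD13] is that equality need not conflict with efficiency in this game. For constant $\alpha\ge2$, a star with suitably shared edge costs is an efficient equilibrium whose inequality ratio tends to $1$. The same star works whenever $\alpha=o(n)$, and fails at higher prices. We ask what other equilibria can do at those prices.

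The table gives our answers, each up to a factor $1+o(1)$. Its first row follows from [JD13]. The functions $f$ and $g$ are given in Theorems 1 and 2.

| Edge price | Least ratio, all equilibria | Least ratio, equilibria efficient in the limit |
|---|---|---|
| $2\le\alpha=o(n)$ | $1$ | $1$ |
| $\alpha=\gamma n$, fixed $0<\gamma<1$ | not determined | $1+\gamma/2$ |
| $n-2\le\alpha\le(1+o(1))n$ | $1$ | $1$ |
| $\alpha=\gamma n$, fixed $\gamma>1$ | $f(\gamma)\in(1,2)$ | $g(\gamma)\in(1,3)$ |
| $n\ll\alpha\le n\log_2n$ | $2$ | $3$ |
| $\alpha=\lambda n\log_2n$, fixed $\lambda\ge1$ | $1+\lambda$ | $1+2\lambda$ |
| $\alpha\gg n\log_2n$ | $\alpha/(n\log_2n)$ | $\alpha/(n\log_2n)$ |

Section 3 treats all equilibria. The lower bounds apply to arbitrary networks, including at prices where equilibria are not known to be trees. One family of equilibria, defined for all large $n$, matches them. In particular, $\alpha\sim n$ is the last price at which equality can be approached.

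Section 4 brings in efficiency. The conflict between the two goals is not monotone in the price. It appears when $\alpha$ becomes linear in $n$, disappears at $\alpha=n-2$, and then returns. For $n\ll\alpha\le n\log_2n$, every equilibrium whose social cost is $P$ times the optimum has inequality ratio at least
$$1+\frac4{P+1}-o(1),$$
and this is attained for every limiting value $P\in[1,3]$. The least ratio, $2$, therefore requires $P\to3$, which is the Price of Anarchy in this range.

Section 5 describes what remains open. Two auxiliary proofs appear in Appendix A.

## 2 Preliminaries

We define the LIR in Section 2.1, recall the game in Section 2.2, and collect facts about equilibrium trees in Section 2.3.

### 2.1 The Least Inequality Ratio

Several papers bound how unequal a network equilibrium can be. Besides [JD13], Laoutaris et al. [LPR+08] show that agents have similar costs in a directed game with uniform budgets. Bilò et al. [BFL+20] study a fairness ratio for tree connection games, and Dwork et al. [DHKR24] bound the Gini coefficient in a model of professional networks. We know of no earlier lower bound that keeps the inequality ratio of all UC equilibria away from $1$.

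Let $c_v(s)$ be the cost of agent $v$ under the joint strategy $s$. The *inequality ratio* of [JD13] and the LIR are
$$\operatorname{IR}(s)=\frac{\max_vc_v(s)}{\min_vc_v(s)},\qquad \operatorname{LIR}=\min\{\operatorname{IR}(s):s\text{ is a pure Nash equilibrium}\}.$$
The social cost is $C(s)=\sum_vc_v(s)$. We write $\mathrm{OPT}$ for its minimum and put $P(s)=C(s)/\mathrm{OPT}$.

Asymptotic statements refer to $n\to\infty$, possibly along a subsequence, with $\alpha$ and $s$ depending on $n$. Strategies are *egalitarian in the limit* if $\operatorname{IR}(s)\to1$, and *efficient in the limit* if $P(s)\to1$.

### 2.2 The Undirected Connections Game

Each agent $v$ in a set $N$ of size $n$ chooses $s_v\subseteq N\setminus\{v\}$ and buys an edge to every member of $s_v$. The edges form an undirected graph $G_s$ with distance function $\ell$. The *usage cost* of $v$ is $d_v=\sum_x\ell(v,x)$, and its total cost is
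$$c_v=\alpha|s_v|+d_v.$$
In a Nash equilibrium, no agent can lower its cost by replacing $s_v$ with any other set. The graph is then connected, and every edge has exactly one buyer.

We use the following known results.

**Proposition 1.**

1. [FLM+03] For $\alpha\ge2$, every star with one buyer per edge is an efficient Nash equilibrium, and $\mathrm{OPT}=\alpha(n-1)+2(n-1)^2$.
2. [BL18, Theorem 15] For $n\ge4$ and $\alpha>4n-13$, every equilibrium graph is a tree.
3. [ÀM19] For every $\varepsilon>0$ there is a constant $K$ such that, if $\alpha>(1+\varepsilon)n$ and $s$ is an equilibrium, then $P(s)\le K$ and every biconnected component of $G_s$ has at most $K$ vertices.

Dippel and Vetta [DV24] extended part 2 to $\alpha>2n$, and the tree conjecture asks whether it holds for $\alpha>n$. For sublinear prices, Alimi et al. [ABGL26] showed that $P(s)$ can be unbounded.

The next lemma is essentially the star computation of [JD13].

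**Lemma 1.** *For $\alpha\ge2$ and $n\ge4$, the least inequality ratio of an equilibrium star is $1+\alpha/(2n-3)$.*

*Proof.* A leaf pays $2n-3+\alpha$ if it buys its edge, and $2n-3$ otherwise. This gives the lower bound when both kinds of leaf occur. The two remaining stars have ratios at least $(2n-3+\alpha)/(n-1)$ and $(\alpha+1)(n-1)/(2n-3)$, which are no smaller. If the center buys $1+\lfloor(n-2)/\alpha\rfloor$ edges, its cost lies between the two leaf costs, and the bound is attained. ∎

### 2.3 Equilibrium Trees

Consider a tree rooted at $r$. We write $\operatorname{dep}(v)=\ell(r,v)$ for the depth of $v$ and $T_v$ for the subtree rooted at $v$. The *height* $h$ is the largest depth, and $a=d_r/n$ is the *mean depth*. A *branch* is the subtree of a child of $r$.

Passing from a parent to its child $u$ changes the usage cost by $n-2|T_u|$. Hence, if $r,u_1,\dots,u_t=v$ is the path to $v$, then
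$$d_v=(a+\operatorname{dep}(v))\,n-2\sum_{i=1}^t|T_{u_i}|.\tag{1}$$
A *centroid* of a tree is a vertex whose removal leaves components with at most half of the vertices each. The centroids are exactly the vertices that minimize the sum of distances.

Part 1 of the next lemma is essentially [BL18, Lemma 18]. The halving argument in part 3 appears in [EFM+11] for the bounded budget game. Part 2 identifies the source of inequality in deep trees.

**Lemma 2.** *Let $s$ be an equilibrium whose graph is a tree, rooted at a centroid $r$.*

1. *Every edge not incident to $r$ is bought by the parent. Whenever a parent buys the edge to its child $v$, the vertex $v$ is a centroid of $T_v$.*
2. *If $h\ge3$, then a leaf of depth $h$ buys nothing, its grandparent buys at least two edges, and*
$$\operatorname{IR}(s)\ge1+\frac{2\alpha/n-2}{h+a}.\tag{2}$$
3. *Every $v$ satisfies $a+\operatorname{dep}(v)-3\le d_v/n\le a+\operatorname{dep}(v)$. Moreover, $h\le\min\{\alpha/n,\log_2n\}+4$.*

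*Proof.* The buyer of an edge may move its other end anywhere within the component that the edge cuts off. That end is therefore a centroid of the component. Suppose that $v$ buys the edge to its parent $u\ne r$. Removing $u$ from $N\setminus T_v$ leaves the component $N\setminus T_u$. It has at least $n/2$ vertices, which is more than half of $N\setminus T_v$. This contradiction proves part 1.

Let $p$ be a leaf of depth $h\ge3$ and $y$ its grandparent. By part 1, $p$ buys nothing and $y$ buys the edges to its children. If $y$ has only one child, then it is not a centroid of $T_y$, because $|T_y|\ge3$. In that case $y$ also buys the edge to its parent. In either case $c_y\ge c_p-2n+2\alpha$. Since $c_p\le(a+h)n$ by (1), we obtain (2) for $\alpha\ge n$. For $\alpha<n$ it is trivial.

On a path $r,u_1,\dots,u_t$, the first two subtrees have at most $n/2$ vertices. By part 1, $|T_{u_{i+1}}|\le|T_{u_i}|/2$ for $i\ge2$. So the sum in (1) is at most $3n/2$, and $h\le1+\log_2n$. Finally, an agent of depth $h$ can reduce its usage cost to at most $(a+1)n$ by buying an edge to $r$. Hence $(h-4)n\le\alpha$. ∎

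Our constructions rely on a converse, proved in Appendix A.

**Lemma 3.** *Let $G_s$ be a rooted tree with one buyer per edge that satisfies the conclusions of Lemma 2(1). Suppose that it has height $h\ge2$, that each branch has at most $b$ vertices, and that $2hb\le n-2$. If $\alpha\ge(h-1)(n-2)$, then $s$ is a Nash equilibrium.*

For linear prices we use the following bookkeeping. Call a sequence of rooted tree strategies *bounded* if the branches have $O(1)$ vertices and every agent buys $O(1)$ edges. When $\alpha/n\to\gamma<\infty$, define the *load* of $v$ as
$$w(v)=\operatorname{dep}(v)+\gamma|s_v|,$$
and let $m$ and $M$ be the least and greatest loads. For bounded trees, (1) gives $c_v/n=a+w(v)+o(1)$ uniformly in $v$. Therefore
$$\operatorname{IR}(s)=1+\frac{M-m}{m+a}+o(1),\qquad P(s)=\frac{\gamma+2a}{\gamma+2}+o(1).\tag{3}$$

## 3 Tight Bounds on the LIR

This section determines the LIR for expensive edges. Define
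$$\varphi(\gamma)=\begin{cases}\min\left\{\dfrac{2\gamma+1}3,\ \dfrac{\gamma+2}{\gamma+1}\right\}&1\le\gamma<2,\\[3mm]\dfrac{\gamma+2}3&\gamma\ge2.\end{cases}$$

**Theorem 1.** *The LIR of the UC game behaves as follows.*

1. *If $\alpha=\gamma n$ for a fixed $\gamma\ge1$, then $\operatorname{LIR}\to f(\gamma)$, where*
$$f(\gamma)=\begin{cases}\varphi(\gamma)&1\le\gamma<3,\\[1mm]1+\dfrac{3(\gamma-1)}{3\lfloor\gamma\rfloor+1+2^{1-\lfloor\gamma\rfloor}}&\gamma\ge3.\end{cases}$$
*The lower bound $\operatorname{LIR}\ge f(\gamma)-o(1)$ holds whenever $\alpha/n\to\gamma$.*
2. *If $\alpha/n\to\infty$, then*
$$\operatorname{LIR}=(1+o(1))\left(1+\max\left\{1,\frac\alpha{n\log_2n}\right\}\right).$$

The function $f$ starts at $f(1)=1$, rises until $\gamma=\sqrt{5/2}$, and falls to $f(2)=4/3$. From there it rises between integers, drops at each integer from $3$ on, and tends to $2$.

**Corollary 1.** *If $\alpha\ge(1+\varepsilon)n$ for a fixed $\varepsilon>0$, then every equilibrium has $\operatorname{IR}(s)\ge\min\{1+2\varepsilon/3,\,4/3\}-o(1)$.*

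*Proof.* Every subsequence has a further subsequence on which $\alpha/n$ converges in $[1+\varepsilon,\infty]$. Apply Theorem 1 there, noting that $f(\gamma)\ge\min\{(2\gamma+1)/3,\,4/3\}$. ∎

Section 3.1 constructs the equilibria. The two parts of Theorem 1 are completed in Sections 3.2 and 3.3.

### 3.1 A Family of Equilibria

Outward-directed complete trees were used by Fabrikant et al. [FLM+03] to obtain equilibria of high social cost. We modify them so that no agent buys more than two edges and every agent who buys nothing has maximum depth.

For $h\ge2$, form $A_h$ from a complete binary tree with $h-1$ levels by giving each leaf one new child. Thus $A_2$ is a single edge. Every vertex of $A_h$ is a centroid of its own subtree. For $h\ge3$, form $B_h$ by placing one new vertex above the top of $A_{h-1}$. Both $A_h$ and $B_h$ have $h$ levels and fewer than $2^h$ vertices.

As a branch, $B_h$ has one vertex at depth $1$, has $2^{i-2}$ vertices at each depth $2\le i\le h-1$, and has $2^{h-3}$ vertices at depth $h$. Its mean depth is therefore
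$$\beta_h=h-\frac{2^{h-1}-1}{3\cdot2^{h-3}}=h-\frac43+\frac{2^{3-h}}3.\tag{4}$$

For $e\in\{1,2\}$, define the strategy $S(h,e,q)$ as follows, with $q=0$ if $h=2$.

1. The root $r$ buys edges to the tops of $e$ copies of $A_h$.
2. The tops of $q$ copies of $B_h$ each buy an edge to $r$.
3. Inside these copies, every edge is bought by the parent.
4. Every remaining agent buys a single edge to $r$.

By Lemma 3, this is a Nash equilibrium whenever
$$h2^{h+1}\le n-2\qquad\text{and}\qquad\alpha\ge(h-1)(n-2).\tag{5}$$
Its loads are as follows.

| Agent | Load |
|---|---|
| the root | $e\gamma$ |
| a leaf adjacent to the root | $1+\gamma$ |
| in a copy, at depth $1\le i\le h-2$ | $i+2\gamma$ |
| in a copy, at depth $h-1$ | $h-1+\gamma$ |
| in a copy, at depth $h$ | $h$ |

In particular,
$$m=h\quad\text{and}\quad M=h-2+2\gamma\qquad\text{if }e=2\text{ and }3\le h\le\gamma+1.\tag{6}$$

As an example, $S(2,2,0)$ is a star in which two leaves have been extended to paths of length two. For $n\ge18$ and $\alpha=n-2$, it is an equilibrium in which four agents pay $3n-5$ and all others pay $3n-3$.

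For a fixed $\gamma$, we write $H=\lfloor\gamma\rfloor+1$. When $\gamma\ge3$, we also put $\sigma=H+\beta_H$. By (4),
$$f(\gamma)=1+\frac{2\gamma-2}\sigma\qquad\text{and}\qquad\sigma>2H-\frac43>6\qquad(\gamma\ge3).\tag{7}$$
It follows that $f\le\varphi$ and $f<2$ on all of $[1,\infty)$.

**Lemma 4.** *Let $\alpha=\gamma n$ with $\gamma\ge1$ fixed. There are equilibria with each of the following behaviors.*

1. *$\operatorname{IR}(s)\to\varphi(\gamma)$ and $P(s)\to1$.*
2. *If $\gamma\ge3$: $\operatorname{IR}(s)\to1+(2\gamma-2)/(H+1)$ and $P(s)\to1$.*
3. *If $\gamma\ge3$: $\operatorname{IR}(s)\to f(\gamma)$.*

*Proof.* All the strategies below are bounded and satisfy (5) for large $n$. When $q=0$ we have $a\to1$, so $P(s)\to1$ by (3).

The limiting ratio of $S(2,1,0)$ is $(\gamma+2)/(\min\{\gamma,2\}+1)$, and that of $S(2,2,0)$ is $(2\gamma+1)/3$. This proves part 1. Part 2 follows from (3) and (6) for $S(H,2,0)$. For part 3, take $S(H,2,q)$ with $q$ as large as possible. Then $a\to\beta_H$, and we apply (3), (6) and (7). ∎

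### 3.2 Linear Edge Prices

Throughout this subsection, $\alpha/n\to\gamma\in(1,\infty)$ and $s$ is an equilibrium with $\operatorname{IR}(s)\le3$. We first show that this bound on inequality rules out cycles. This lets us avoid the tree conjecture.

**Lemma 5.** *For large $n$, the graph $G_s$ is a tree. Rooted at a centroid, it is bounded and has height at most $H$.*

*Proof.* By Proposition 1(3), $C(s)=O(n^2)$, so some agent pays $O(n)$. Hence every agent pays at most $Ln$, for some constant $L$. In particular, every agent buys at most $L$ edges. Every agent also has more than half of $N$ within distance $2L$, so the diameter is at most $4L$.

Let $r$ minimize $d_r$. We claim that every bridge not incident to $r$ is bought by its endpoint nearer to $r$. Suppose that $v$ buys a bridge $\{v,u\}$ with sides $X\ni v$ and $Y\ni u,r$. Since $v$ plays a best response, $u$ minimizes the sum of distances to $Y$ among the vertices of $Y$. All paths from $r$ to $X$ pass through $u$. Thus $d_r\ge d_u+|X|\,\ell(r,u)$, which forces $u=r$ and proves the claim.

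Suppose that $G_s$ has a cycle. Among the biconnected components that contain a cycle, choose one, $B$, farthest from $r$. Let $z$ be its vertex nearest to $r$, and let $U$ be the component of $G_s-z$ containing $B-z$. Then $r\notin U$. By the choice of $B$, the set $U$ consists of $B-z$ together with trees hanging from it.

By the claim, the edges of these trees are bought by the parents. So the trees have at most $L$ children per vertex and height at most $4L$. Since $|B|=O(1)$ by Proposition 1(3), we get $|U|=O(1)$.

Take a shortest-path tree of $B$ rooted at $z$, and an edge of $B$ outside this tree. Its buyer $y$ lies in $U$. If $y$ deletes the edge, its distance to $z$ is unchanged, and so are its distances to all agents outside $U$. Each remaining distance grows by at most $|B|$. Thus $y$ saves $\alpha$ and loses only $O(1)$, a contradiction.

Hence $G_s$ is a tree with centroid $r$. The same bounds on children and height show that its branches have $O(1)$ vertices. An agent of depth $h$ that buys an edge to $r$ saves $h-1$ on every agent outside its branch. Therefore $(h-1)(n-O(1))\le\alpha$, and $h\le H$ for large $n$. ∎

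We may now use (3). Shallow and deep trees are treated separately.

**Lemma 6.** *If $h\le2$, then $\operatorname{IR}(s)\ge\varphi(\gamma)-o(1)$.*

*Proof.* We have $\varphi(\gamma)-1\le2(\gamma-1)/3$ for $\gamma<2$, and $\varphi(\gamma)-1=(\gamma-1)/3$ for $\gamma\ge2$. In both cases,
$$\varphi(\gamma)-1\le\frac{2\gamma-1}4<\frac\gamma2.$$
So Lemma 1 settles $h=1$.

Let $h=2$. A leaf of depth $2$ gives $m\le2$, and clearly $a\le2$. If some agent of depth $1$ buys at least two edges, then $M\ge1+2\gamma$. In that case $(M-m)/(m+a)\ge(2\gamma-1)/4$, which suffices.

Otherwise, every agent of depth $1$ that has a child has load $1+\gamma$, and its edge to $r$ is bought by $r$. There is at least one such agent, and there are only $O(1)$ of them. Thus $a\to1$ and $\operatorname{IR}(s)\ge(\gamma+2)/3-o(1)$. This finishes the case $\gamma\ge2$.

For $\gamma<2$, consider the root. If it buys exactly one edge, then $m\le\gamma$, and $\operatorname{IR}(s)\ge(\gamma+2)/(\gamma+1)-o(1)$. If it buys more, then $M\ge2\gamma$, and $\operatorname{IR}(s)\ge(2\gamma+1)/3-o(1)$. ∎

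**Lemma 7.** *If $h\ge3$, then $\operatorname{IR}(s)\ge f(\gamma)-o(1)$.*

*Proof.* Here $H\ge h\ge3$. If $H=3$, then $h+a\le6$, and (2) gives the bound $(\gamma+2)/3=f(\gamma)$.

Assume $H\ge4$. If $h<H$, then $h+a\le2H-2<\sigma$, and (2) again suffices. So let $h=H$. Lemma 2(2) gives
$$m\le H\qquad\text{and}\qquad M\ge H-2+2\gamma.$$
By (3) and (7), we must show that $(M-m)/(m+a)\ge(2\gamma-2)/\sigma-o(1)$.

*Case 1: $a>H-1/3$.* More than two thirds of the agents have depth $H$. Hence some agent of depth $H-1$ has at least three children, and $M-m\ge3\gamma-1$. Since $\sigma\ge4H/3$,
$$\frac{M-m}{m+a}\ge\frac{3\gamma-3}{2H}\ge\frac{2\gamma-2}\sigma.$$

*Case 2: $a\le H-1/3$ and $M-m\ge2\gamma-1$.* Now $m+a<\sigma+1$. Since $\sigma>2\gamma-2$,
$$\frac{M-m}{m+a}\ge\frac{2\gamma-1}{\sigma+1}\ge\frac{2\gamma-2}\sigma.$$

*Case 3: $M-m<2\gamma-1$.* Then $m>H-1$ and $M<H-1+2\gamma$. This has three consequences.

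- Every leaf of depth at least $2$ has depth $H$, since its load equals its depth.
- Every agent of depth $H-1$ has exactly one child.
- No agent other than $r$ buys three or more edges, since $1+3\gamma\ge H+2\gamma$.

Consider a branch with more than one vertex whose top buys its own edge to $r$. The top has exactly one child. An agent of depth between $2$ and $H-2$ is a centroid of a subtree with at least three vertices. So it has at least two children, and hence exactly two. The branch is therefore a copy of $B_H$.

All other branches are single leaves or are among the $O(1)$ branches bought by $r$. Consequently $a\le\beta_H+o(1)$, and $m+a\le\sigma+o(1)$. Together with $M-m\ge2\gamma-2$, this gives the bound. ∎

*Proof of Theorem 1(1).* Lemma 4 gives the upper bound. The lower bound is trivial for $\gamma=1$ and for equilibria with $\operatorname{IR}(s)>3$. Lemmas 5, 6 and 7 cover the rest. ∎

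### 3.3 Superlinear Edge Prices

When $\alpha/n\to\infty$, we let $\gamma=\alpha/n$ depend on $n$ and put
$$D=\min\{\gamma,\log_2n\},\qquad\lambda=\frac\gamma D=\max\left\{1,\frac\alpha{n\log_2n}\right\}.\tag{8}$$
Note that $D\to\infty$. By Proposition 1(2), every equilibrium is a tree for large $n$, and we root it at a centroid.

**Lemma 8.** *Let $\alpha/n\to\infty$.*

1. *Every equilibrium has $a\le D+4$ and $\operatorname{IR}(s)-1\ge(2-o(1))\,\lambda/(1+a/D)$.*
2. *For each fixed $\theta\in[0,1]$, there are equilibria with $a/D\to\theta$ and $\operatorname{IR}(s)-1=(2+o(1))\,\lambda/(1+\theta)$.*

*Proof.* Lemma 2(3) gives $a\le h\le D+4$. If $h\ge3$, then (2) yields
$$\operatorname{IR}(s)-1\ge\frac{2\gamma-2}{D+4+a},$$
as required. If $h\le2$, all usage costs are at most $4n$. There are $n-1$ edges, so one agent buys nothing and another buys an edge. Hence $\operatorname{IR}(s)-1\ge\lambda D/4-1\ge2\lambda$ for large $n$. This proves part 1.

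For part 2, take $S(h,2,q)$ with
$$h=\lfloor D-2\log_2D\rfloor,\qquad q=\left\lfloor\frac{\theta\,(n-1-2|A_h|)}{|B_h|}\right\rfloor.$$
We have $h\le\gamma$ and $h2^{h+1}\le2n/D$, so (5) holds for large $n$. Each branch has $o(n)$ vertices, so $r$ is a centroid and the copies of $B_h$ contain $(\theta+o(1))n$ agents. Since $\beta_h=(1+o(1))D$, we get $a/D\to\theta$. By Lemma 2(3), $c_v/n=a+w(v)+O(1)$ for all $v$. Now (6) gives
$$\operatorname{IR}(s)-1=\frac{2\gamma+O(1)}{h+a+O(1)}=\frac{(2+o(1))\,\lambda}{1+\theta}.\qquad∎$$

*Proof of Theorem 1(2).* Lemma 8(1) gives $\operatorname{IR}(s)-1\ge(1-o(1))\lambda$ for every equilibrium. Lemma 8(2) with $\theta=1$ attains this. ∎

## 4 Equality versus Efficiency

We now ask how much equality is compatible with low social cost. Section 4.1 treats equilibria that are efficient in the limit. Section 4.2 gives the whole trade-off for superlinear prices.

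### 4.1 Equilibria That Are Efficient in the Limit

**Theorem 2.** *The following hold in the UC game.*

1. *Let $\alpha=\gamma n$ for a fixed $\gamma>0$. Equilibria that are efficient in the limit satisfy $\operatorname{IR}(s)\ge g(\gamma)-o(1)$, and some of them have $\operatorname{IR}(s)\to g(\gamma)$, where*
$$g(\gamma)=\begin{cases}1+\gamma/2&0<\gamma<1,\\ \varphi(\gamma)&1\le\gamma<4,\\[1mm]1+\dfrac{2\gamma-2}{\lfloor\gamma\rfloor+2}&\gamma\ge4.\end{cases}$$
2. *Let $\alpha\ge2$ and $\alpha/n\to\gamma\in[0,\infty]$. There are equilibria that are both egalitarian and efficient in the limit if and only if either $\gamma=0$, or $\gamma=1$ and $\alpha\ge n-2$ for all large $n$.*

The function $g$ jumps from $3/2$ to $1$ at $\gamma=1$, and part 2 gives the exact price at which equality returns. Below that price, parts 2 and 3 of Proposition 1 are unavailable, so we derive the structure we need from efficiency.

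**Lemma 9.** *Let $\alpha<n-2$ and $\alpha/n\to\gamma\in(0,1]$. Equilibria with $P(s)\to1$ have the following properties.*

1. *If $\gamma<1$, they are stars for large $n$.*
2. *If $\gamma=1$, they satisfy $\operatorname{IR}(s)\ge4/3-o(1)$.*

*Proof.* Let $E$ be the edge set of $G_s$. Summing over ordered pairs of agents gives
$$C(s)-\mathrm{OPT}=(\alpha-2)(|E|-n+1)+\sum_{x,y}\max\{\ell(x,y)-2,\,0\}.$$
The left side is $o(n^2)$. So $|E|=n+o(n)$, and all but $o(n^2)$ ordered pairs are at distance exactly $2$. Therefore
$$\sum_v\deg(v)(\deg(v)-1)\ge(1-o(1))n^2,\qquad\sum_v(\deg(v)-1)=(1+o(1))n.$$
It follows that some agent $r$ has degree $n-o(n)$. Only $o(n)$ edges avoid $r$, so all but $o(n)$ agents are leaves adjacent to $r$. Let $U$ be the set of remaining agents other than $r$.

An agent at distance at least $3$ from $r$ would save at least $(2-o(1))n>\alpha$ by buying an edge to $r$. So a shortest-path tree rooted at $r$ has height at most $2$. The buyer of an edge outside this tree could delete it and lose at most $4|U|<\alpha$. Hence $G_s$ is a tree of height at most $2$, with centroid $r$ and $a\to1$. If it is a star, we are done by Lemma 1.

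Otherwise, let $p$ be a leaf of depth $2$, and suppose that its parent $u$ has $j$ children. By buying an edge to $r$, the agent $p$ would save $n-j-1$. Thus
$$n-j-1\le\alpha<n-2.$$
Since $j=o(n)$, this forces $\gamma=1$, which proves part 1. It also forces $j\ge2$. By Lemma 2(1), $u$ buys these $j$ edges, so $c_u\ge c_p-n+2\alpha$. As $c_p\le(3+o(1))n$, part 2 follows. ∎

*Proof of Theorem 2.* The equilibria required for part 1 come from Lemma 1 and Lemma 4(1, 2). The lower bound follows from Lemmas 9 and 1 when $\gamma<1$, and it is trivial when $\gamma=1$.

Let $\gamma>1$. Since $g<3$, we may assume that $\operatorname{IR}(s)\le3$ and apply Lemma 5. By (3), $P(s)\to1$ implies $a\to1$. If $h\le2$, then Lemma 6 gives the bound $\varphi(\gamma)\ge g(\gamma)$. If $h\ge3$, then $\gamma\ge2$, and (2) gives the bound $1+(2\gamma-2)/(H+1)$. This equals $g(\gamma)$ for $\gamma\ge4$. For $2\le\gamma<4$ it exceeds $g(\gamma)$, because $H+1<6$. This proves part 1.

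For part 2, the stars of Lemma 1 handle $\gamma=0$. If $\gamma=1$ and $\alpha\ge n-2$, then $S(2,2,0)$ is an equilibrium by (5). All its loads equal $2$ and $a\to1$, so both ratios in (3) tend to $1$.

Conversely, Corollary 1 excludes $\gamma>1$, including $\gamma=\infty$. In the remaining cases, $0<\gamma\le1$ and $\alpha<n-2$ for infinitely many $n$. Along these $n$, Lemmas 9 and 1 show that equilibria with $P(s)\to1$ have $\operatorname{IR}(s)\ge\min\{1+\gamma/2,\,4/3\}-o(1)$. ∎

Above the price $n-2$, equality can hold only in the limit. The proof is in Appendix A.

**Proposition 2.** *If $n\ge6$ and $\alpha>n-2$, then no equilibrium has $\operatorname{IR}(s)=1$.*

### 4.2 The Trade-off for Superlinear Prices

With $\lambda$ as in (8), we measure the inefficiency of a strategy by
$$\theta(s)=\frac\lambda2\,(P(s)-1).$$

**Theorem 3.** *Let $\alpha/n\to\infty$.*

1. *Every equilibrium satisfies $\theta(s)\le1+o(1)$ and*
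$$\operatorname{IR}(s)-1\ge\frac{(2-o(1))\,\lambda}{1+\theta(s)}.$$
2. *For each fixed $\theta\in[0,1]$, there are equilibria with $\theta(s)\to\theta$ and $\operatorname{IR}(s)-1=(2+o(1))\,\lambda/(1+\theta)$.*
3. *Equilibria with $\operatorname{IR}(s)=(1+o(1))\operatorname{LIR}$ have $\theta(s)\to1$. Thus their excess cost $C(s)-\mathrm{OPT}$ is asymptotically the largest of any equilibrium.*

*Proof.* Summing Lemma 2(3) over all agents gives $\sum_vd_v=(2a+O(1))n^2$. All trees have the same total edge cost, and $\mathrm{OPT}=(1+o(1))\gamma n^2$. Using $a\le D+4$, we obtain
$$P(s)-1=\frac{2a+O(1)}{(1+o(1))\gamma},\qquad\text{and so}\qquad\theta(s)=\frac aD+o(1).$$
Parts 1 and 2 now follow from Lemma 8.

Under the hypothesis of part 3, Theorem 1(2) and $\lambda\ge1$ give $\operatorname{IR}(s)-1=(1+o(1))\lambda$. Part 1 then forces $\theta(s)\to1$. ∎

For $n\ll\alpha\le n\log_2n$ we have $\lambda=1$, and Theorem 3 gives the curve $1+4/(P+1)$ from the introduction. Its endpoint $P=3$ agrees with the known lower and upper bounds on the Price of Anarchy of trees [FLM+03, BL18]. At the other endpoint, a vanishing loss of efficiency makes a large difference. The exactly efficient equilibria are stars, whose ratio tends to infinity by Lemma 1, while equilibria with $P(s)\to1$ can have ratio tending to $3$.

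## 5 Discussion and Conclusions

The compatibility of equality and efficiency found by Johnson and D'Souza depends on the edge price. Once $\alpha\ge(1+\varepsilon)n$, identical agents end up with costs that differ by a constant factor in every equilibrium.

The mechanism is simple. In a tree, some agent buys no edge. In an equilibrium tree of height at least three, one such agent is two steps from an agent who buys at least two. When $\alpha\gg n$, their costs differ by at least $(2-o(1))\alpha$, and only large usage costs can make this gap small in relative terms. Stability limits the height to about $\min\{\alpha/n,\log_2n\}$, which in turn limits how far the ratio can fall.

We have not determined the LIR for $\alpha=\gamma n$ with fixed $0<\gamma<1$. Theorem 2 shows that equilibria approaching equality at these prices cannot be efficient in the limit. It would be interesting to know for which $\gamma$ they exist, and whether their social cost can stay within a constant factor of the optimum.

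## Appendix A: Omitted Proofs

*Proof of Lemma 3.* The hypotheses give $\alpha\ge n-2\ge2hb$. Fix an agent $v$. After any deviation by $v$, a shortest path from $v$ into a component $K$ of $G_s-v$ stays in $K$ after its first edge. The cost of $v$ therefore splits over these components, and it suffices to show that $v$ acts optimally in each one. Also, the saving from several added edges is at most the sum of their separate savings, because each shortest path from $v$ uses at most one of them.

*Case 1: $K=T_u$ for a child $u$ of $v$.* The distances from $v$ to $K$ sum to at most $hb\le\alpha$. If $u$ bought the edge $\{u,v\}$, no purchase by $v$ in $K$ can be profitable. If $v$ bought it, then $v$ needs at least one edge into $K$, and buying more than one cannot be profitable. Among single edges, the one to the centroid $u$ is optimal.

*Case 2: $r\in K$, and the parent of $v$ bought the edge to $v$.* We show that an added edge to any $y\in K$ saves at most $\alpha$. It saves nothing on $v$ or on the parent of $v$. If $y=r$, it saves at most $h-1$ on each of the other $n-2$ agents.

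Let $y\ne r$. For $x$ outside the branch of $y$, we have $\ell(y,x)\ge1+\operatorname{dep}(x)$ and $\ell(v,x)\le h+\operatorname{dep}(x)$. So the saving on $x$ is at most $h-2$. Inside the branch of $y$, the saving is at most $2h$ per agent. The total is at most
$$(h-2)(n-2)+2hb\le(h-1)(n-2)\le\alpha.$$
Hence no set of purchases in $K$ is profitable.

*Case 3: $r\in K$, and $v$ bought the edge to its parent.* Then the parent is $r$, and $v$ needs at least one edge into $K$. Since $4b\le n$, every branch has at most $b\le|K|/2$ vertices. So $r$ is a centroid of $K$ and is an optimal endpoint for a single edge.

Suppose that $v$ instead buys $j\ge2$ edges into $K$. Even if it also keeps the edge to $r$ for free, an edge to $y\ne r$ helps only inside the branch of $y$, where it saves at most $hb$. The total saving is at most $jhb\le(j-1)\alpha$, which is the additional expense. ∎

*Proof of Proposition 2.* Suppose that all costs are equal. The usage costs of adjacent agents differ by at most $n-2<\alpha$, so adjacent agents buy equally many edges. Hence all agents buy the same number $e\ge1$ of edges and have the same usage cost $d$.

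If $e=1$, the graph is connected and has $n$ edges. It has no leaf, since a leaf's usage cost exceeds its neighbor's by $n-2$. So it is a cycle in which each agent buys the edge to its successor. Let an agent move its edge one step further along the cycle. Exactly one distance grows, by one, and at least two distances shrink because $n\ge6$. This is a profitable deviation (compare [BL18, Lemma 4]).

If $e\ge2$, we use a shortest-path-tree deviation as in [AEE+14]. Fix a shortest-path tree rooted at any agent $r$. More than $n$ edges lie outside it, so some agent $v\ne r$ buys two of them. Let $v$ delete both, and buy an edge to $r$ if it is not already adjacent to $r$. Its usage cost becomes at most $d+n-2$, while it saves at least $\alpha>n-2$ on edges. This contradicts equilibrium. ∎
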